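# Exact Recovery of Signed Implicit Neural Representations at a Nearly Optimal Fourier Cutoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shallow implicit neural representation (INR) with Fourier features models an image as a linear combination of rectified trigonometric polynomials. Najaf and Ongie proved that training with a modified weight decay recovers a width-1 INR from its low-pass Fourier coefficients. They conjectured that a cutoff proportional to the width suffices in general, for both modified and standard weight decay. We prove that standard weight decay recovers INRs of any width $s$, with nondegenerate units and outer weights of any sign, from a cutoff of order $\Lambda^{1+\delta}$, for every $\delta>0$. Here $\Lambda$ is a density of the units, and it is of order $s$ when they are well spread. The guarantee holds at every training width $W\ge s$, and a cutoff of order $\Lambda$ is necessary in the worst case. For modified weight decay, we lower the width-1 cutoff by a factor of three, which is optimal, and we exhibit an open set of width-2 images that no cutoff recovers.

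## I. Introduction

Fourier imaging systems measure finitely many frequencies of a continuous domain image. One way to estimate the remaining frequencies is to fit the data with an implicit neural representation (INR), a neural network whose inputs are spatial coordinates. A common choice is a ReLU network preceded by a Fourier features layer [1]. If the image is itself a small network of this kind, how many frequencies are needed before training a much wider network returns it exactly?

Najaf and Ongie [2] gave the first answer. For features of maximum frequency $K_0$, they showed that a width-1 image is recovered from the frequencies up to $3K_0$ under a modified weight decay. They conjectured that the cutoff $3sK_0$ suffices at width $s$, for both this regularizer and standard weight decay. Their later paper [3] proves width-$s$ recovery from the cutoff $2s$ in a special setting: dimension two, four particular features, positive outer weights, and a third regularizer. That result needs no separation between units. Neither paper covers outer weights of mixed sign, and both leave standard weight decay as a conjecture. Related results for networks fitted to point values appear in [4], [5].

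Our main result, Theorem 3, treats standard weight decay in every dimension $d\ge2$, for every $K_0$, every width and arbitrary signs. Its cutoff is nearly linear in a density $\Lambda$ of the units. For well-spread units this is the conjectured growth in the width, up to a factor $s^\delta$. Theorem 4 shows that the exponent of $\Lambda$ cannot be taken below one. For modified weight decay, Theorem 1 replaces $3K_0$ by the optimal value $K_0$, and Theorem 2 shows that the conjecture fails at width two however large the cutoff is.

As in [2], [3], we construct a dual certificate, and we interpolate with a kernel and its derivative as in Candès and Fernandez-Granda [6]. The new difficulty is that a unit is detected through its zero set. Distinct zero sets can cross or be tangent to high order, and a single competing unit can follow pieces of many of them. We control these overlaps using Zahl's Kakeya-type estimate for plane curves [7].

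## II. Problem formulation

Images are real functions on $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb T^d)$. We observe $\mathcal F_\Omega f=(\hat f[k])_{k\in\Omega}$, where $\Omega=-\Omega$ is a finite subset of $\mathbb Z^d$. Sampling *at cutoff $K$* means that $\Omega=\Omega(K):=\{k:\|k\|_\infty\le K\}$.

### A. INR Architecture

Fix $K_0\ge1$, let $\Omega_0=\Omega(K_0)$, and let $V$ be the space of real trigonometric polynomials with frequencies in $\Omega_0$. The Fourier features of [2], with one frequency from each pair $\pm k$, form an orthonormal basis of $V$. We therefore identify an inner weight vector with an element $u\in V$, and its Euclidean norm with $\|u\|$. A network of width $W$ is
$$f_\theta=\sum_{j=1}^W b_j[u_j]_+,\qquad b_j\in\mathbb R,\quad u_j\in V.$$

Let $\mathbb S$ be the unit sphere of $V$. The image to be recovered is a *teacher*
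$$f=\sum_{i=1}^s a_i[\tau_i]_+,\qquad a_i\ne0,\quad \tau_i\in\mathbb S,\quad \tau_i\ne\pm\tau_j\ \ (i\neq j). \tag{1}$$
We call the $\tau_i$ its *units*.

### B. Generalized Weight Decay Regularization

The training problem is
$$\min_\theta\ \tfrac12\sum_{j=1}^W\big(b_j^2+\eta(u_j)^2\big)\quad\text{s.t.}\quad \mathcal F_\Omega f_\theta=\mathcal F_\Omega f. \tag{2}$$
*Standard* weight decay uses $\eta(u)=\|u\|$, and *modified* weight decay uses $\eta(u)=\|\mathcal F_\Omega[u]_+\|_2$. If $\theta$ is a global minimizer, $f_\theta$ is called a *function space minimizer*.

Rescaling each unit shows that the function space minimizers are unchanged if we take $u_j\in\mathbb S$ and minimize the *cost* $\sum_j|b_j|\eta(u_j)$; see [8] and [2, Lemma 1]. The *infinite-width problem* of [2] replaces these sums by integrals against a signed measure on $\mathbb S$.

## III. Theory

We first record two tools and then state the sampling theorems. Proofs not given here are in the Appendix.

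### A. Duality and Nondegenerate Units

Let $P^*$ be the infimum of the cost over all finite networks with the same samples as $f$. We call $f$ *optimal* if some finite network realizing $f$ has cost $P^*$. A real trigonometric polynomial $g$ with frequencies in $\Omega$ is *dual feasible* if $|\langle g,[u]_+\rangle|\le\eta(u)$ for all $u\in V$.

**Lemma 1.** *Some dual feasible $g$ satisfies $\langle g,f\rangle=P^*$. If $f$ is not optimal, then it is not a function space minimizer of (2) for any $W\ge|\Omega|$, and it is not the unique function space minimizer of the infinite-width problem.*

For $d\ge2$, we call $\tau\in\mathbb S$ *nondegenerate* if

1. its zero set $Z(\tau)$ is nonempty and $\nabla\tau\neq0$ on $Z(\tau)$;
2. the polynomial $p_\tau(z)=\sum_k\hat\tau[k]z^{k+(K_0,\dots,K_0)}$ is irreducible over $\mathbb C$ and has degree $2K_0$ in each variable.

Nondegenerate units form an open set that contains almost every sign-changing element of $\mathbb S$ (Appendix A). Irreducibility is used in a similar way in [3], [9].

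**Lemma 2.** *If the unit $\tau_i$ in (1) is nondegenerate, then every finite network with $u_j\in\mathbb S$ that realizes $f$ satisfies $\sum_{j:\,u_j=\pm\tau_i}b_j=a_i$.*

### B. Sharp Recovery of Width-1 INRs

**Theorem 1.** *Let $d\ge1$ and $W\ge1$, and use modified weight decay. Every $f=a[\tau]_+$ with $\tau\in V$ is the unique function space minimizer of (2) if and only if $\Omega\supseteq\Omega_0$.*

The number of samples thus drops from $(6K_0+1)^d$ in [2], [3] to $(2K_0+1)^d=\dim V$. We replace the annihilation argument of [3] by monotonicity of the ReLU, a device familiar from convex moment problems [10].

*Proof.* Let $\Omega\supseteq\Omega_0$ and $y=\mathcal F_\Omega f$. Since $0\in\Omega$, a term $b[u]_+$ with zero samples vanishes identically. This settles the case $f=0$, so assume $f\neq0$.

By the triangle inequality, every feasible network costs at least $\|y\|_2$, and the teacher attains this bound. A minimizer therefore has $b_j\mathcal F_\Omega[u_j]_+=t_jy$ with $t_j\ge0$ and $\sum_jt_j=1$. If $t_j>0$, the zero frequency shows that $b_j/a>0$. Then $u=b_ju_j/(t_ja)$ satisfies $\mathcal F_\Omega[u]_+=\mathcal F_\Omega[\tau]_+$. Since $u-\tau$ has frequencies in $\Omega$,
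$$0=\langle[u]_+-[\tau]_+,\,u-\tau\rangle\ge\|[u]_+-[\tau]_+\|^2 .$$
Hence $b_j[u_j]_+=t_jf$ for every $j$, and $f_\theta=f$.

Conversely, if $k\in\Omega_0\setminus\Omega$, the distinct width-1 images $1$ and $1+\cos(2\pi k\cdot x)$ have the same samples. ∎

### C. Modified Weight Decay Fails at Width 2

**Theorem 2.** *Let $d\in\{2,3\}$ and use modified weight decay. There are nonempty open sets $O_1,\dots,O_5\subset\mathbb S$ of nondegenerate units such that the following teachers are not optimal at any cutoff $K\ge K_0$:*

*(a) every $a_1[\tau_1]_++a_2[\tau_2]_+$ with $\tau_1\in O_1$, $\tau_2\in O_2$ and $a_1,a_2\in[1,2]$;*

*(b) every teacher with a unit in each $O_l$, whatever its other units and its outer weights.*

By (b), if $s$ units are drawn independently and uniformly from $\mathbb S$, the probability that the teacher is optimal at some cutoff $K\ge K_0$ is at most $5e^{-cs}$, with $c=c(d,K_0)>0$. The experiments in [2] left open whether failures of modified weight decay are due to the optimizer or to the objective. Theorem 2 shows that the objective itself can be responsible.

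### D. Provable Recovery of Width-$s$ INRs

On $\mathbb S$ put $\operatorname{dist}(u,v)=\min\|u\pm v\|$. The *density* of a teacher is
$$\Lambda=\max\Big\{\frac{\#S}{\operatorname{diam}S}:\ S\subseteq\{\tau_1,\dots,\tau_s\},\ \#S\ge2\Big\},$$
with $\Lambda=1$ when $s=1$. If $\Delta_{\min}$ is the least distance between two units, then
$$\max\{s/\sqrt2,\ 2/\Delta_{\min}\}\le\Lambda\le s/\Delta_{\min}.$$
We have $\Lambda=O(s)$ whenever any $n\geq2$ of the units have diameter at least a constant times $n/s$. This asks only that the units be no more crowded than $s$ equally spaced points on a curve.

**Theorem 3.** *Let $d\ge2$ and $\delta>0$, and let $\mathcal U$ be a compact set of nondegenerate units. There is a constant $C_\star=C_\star(d,K_0,\mathcal U,\delta)$ with the following property. Let $f$ be any teacher with units in $\mathcal U$, and let $\Omega\supseteq\Omega(K)$ with*
$$K\ge C_\star\,\Lambda^{1+\delta}.$$
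*Then, under standard weight decay, $f$ is the unique function space minimizer of (2) for every $W\ge s$, and of the infinite-width problem. Moreover, every network of cost at most $\sum_i|a_i|$ satisfies*
$$\|f_\theta-f\|_{L^1}\le C_{f,\Omega}\,\|\mathcal F_\Omega(f_\theta-f)\|_2, \tag{3}$$
*where $C_{f,\Omega}$ does not depend on $W$.*

The constant $C_\star$ does not depend on $s$, on $W$ or on the outer weights, and the zero sets may intersect in any way. Taking $\mathcal U=\{\tau_1,\dots,\tau_s\}$ shows that almost every teacher with sign-changing units is recovered from finitely many samples. By (3), if the data are perturbed by at most $\epsilon$ and the constraint is relaxed by $\epsilon$, the $L^1$ error is $O(\epsilon)$.

The dependence on $\Lambda$ is optimal up to $\delta$, at every width $s\geq2$. The proof uses Bernstein's inequality, as in the resolution limits of [11].

**Theorem 4.** *Let $\tau$ be nondegenerate. There are $h_0,c,C>0$ such that the following holds for all $s\ge2$ and $0<h\le h_0/s$. A teacher with units $\tau_i=\tau(\cdot+ihe_1)$ and $a_1a_2<0$ has $c/h\le\Lambda\le C/h$. Under standard weight decay it is not optimal at any cutoff $K<1/(\pi h)$.*

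*Proof.* Since $\partial_1\tau\not\equiv0$, the distance from $\tau$ to $\tau(\cdot+te_1)$ is comparable to $|t|$ for $|t|\le h_0$, if $h_0$ is small. This gives the bounds on $\Lambda$.

Take $g$ from Lemma 1. The function $\varphi(t)=\langle g,[\tau(\cdot+te_1)]_+\rangle$ is a trigonometric polynomial of degree at most $K$ and is bounded by $1$. Thus $|\varphi'|\le2\pi K$. With $a=\min(|a_1|,|a_2|)$,
$$P^*=\sum_ia_i\varphi(ih)\le\sum_i|a_i|-2a+2\pi Kha<\sum_i|a_i|.$$
By Lemma 2, every network realizing $f$ costs at least $\sum_i|a_i|$. ∎

All these teachers have their units in one compact set of nondegenerate units, the translates of $\tau$. Taking $h=h_0/s$ shows that linear growth in the width is needed. Taking $s=2$ and $h\to0$ shows that no cutoff depending only on $s$ and $K_0$ is sufficient.

## IV. Conclusion

Modified weight decay recovers a single unit from the fewest possible frequencies, but it can fail at every cutoff for two units. Standard weight decay recovers signed teachers of any width with nondegenerate units, and its worst-case cutoff has order between $\Lambda$ and $\Lambda^{1+\delta}$. So the conjecture of [2] is false as stated for both regularizers, while for standard weight decay its linear scaling holds, up to $\delta$, once width is replaced by density.

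The constant $C_\star$ comes from compactness, and we do not estimate its dependence on $K_0$ or $\mathcal U$. We do not know whether $\delta$ can be removed. All of our results concern global minimizers, and convergence of training algorithms is not addressed.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* As a function of the data, $P^*$ is a seminorm on the real span of the vectors $\mathcal F_\Omega[u]_+$. The Hahn–Banach theorem gives $g$.

The data lie in a real space of dimension $|\Omega|$. If a network has more than $|\Omega|$ nonzero terms, their sample vectors are linearly dependent. Move the outer weights along a dependence, in a direction that does not increase the cost, until one of them vanishes. Repeating this shows that the infimum at any width $W\ge|\Omega|$ is $P^*$. Hence a function space minimizer at such a width is optimal.

Finally, suppose $f$ is the unique function space minimizer of the infinite-width problem, with minimizing measure $\mu$. Richter's theorem [12] states that the integrals of finitely many integrable functions against a finite positive measure are reproduced by a finitely supported positive measure. Applied to the positive and negative parts of $\mu$, it gives a finite network with the same samples and cost. This network is again a minimizer, so it realizes $f$, and $f$ is optimal. ∎

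*Genericity.* Consider the polynomials of degree at most $2K_0$ in each variable. Those violating condition 2 form a Zariski closed set, namely a finite union of images of multiplication maps between projective spaces. For $d\ge2$ this set is proper, by Bertini's theorem. The polynomials $p_\tau$ with $\tau\in V$ make up a real form of the coefficient space, so condition 2 is open and holds almost everywhere. Condition 1 is open. It holds for almost every sign-changing $\tau$ by Sard's theorem and Fubini's theorem in the constant coefficient.

Fix a unit vector $\omega\in\mathbb R^{d-1}$ with rationally independent entries.

**Lemma 3.** *Let $\tau$ be nondegenerate and $\sigma\in V$. If both vanish at points $(\phi(t),\zeta+t\omega)$ for all $t$ in an interval of positive length, then $\sigma\in\mathbb R\tau$.*

*Proof.* Otherwise $p_\tau$ does not divide $p_\sigma$, because $p_\tau$ has full degree in every variable. By irreducibility and Gauss's lemma, there are polynomials $A_1,A_2$ with $A_1p_\tau+A_2p_\sigma=R(z_2,\dots,z_d)\ne0$. Then $R(e^{2\pi i(\zeta+t\omega)})$ vanishes on an interval. This is impossible, since it is a nontrivial sum of exponentials in $t$ with distinct frequencies. ∎

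*Proof of Lemma 2.* After relabeling coordinates, the implicit function theorem gives an analytic arc $(\phi(t),\zeta+t\omega)$ in $Z(\tau_i)$. By Lemma 3, every unit of either network other than $\pm\tau_i$ has isolated zeros on this arc. Choose a point of the arc where none of them vanishes. Near that point, $0=f-f_\theta$ equals a smooth function plus $\frac12\big(a_i-\sum_{u_j=\pm\tau_i}b_j\big)|\tau_i|$. Since $|\tau_i|$ is not differentiable there, the coefficient is zero. ∎

### B. Proof of Theorem 2

We first show that dual feasible functions act equicontinuously on units, uniformly in the cutoff.

**Lemma 4.** *Let $d\le3$. There is $C=C(d,K_0)$ such that every dual feasible $g$ for modified weight decay satisfies*
$$|\langle g,[u]_+-[v]_+\rangle|\le C\|u-v\|^{1-d/4}\qquad(u,v\in\mathbb S).$$

*Proof.* For $0<t\le1/2$, let $\chi_t$ be $[t^2-\sum_j\sin^2\pi x_j]_+$ normalized to have integral one. It is supported in $|x|\le t/2$, and $\|\chi_t\|\le Ct^{-d/2}$. Each translate of $\chi_t$ has the form $[w]_+$ with $w\in V$, and $\eta(w)\le\|[w]_+\|$. Hence $\|g*\chi_t\|_\infty\le Ct^{-d/2}$.

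Let $g=\sum_{n\ge0}g_n$ be a smooth Littlewood–Paley decomposition. Bernstein's inequality gives $\|g_n-g_n*\chi_t\|_\infty\le Ct2^n\|g_n\|_\infty$. Taking $t$ to be a small multiple of $2^{-n}$ yields
$$\|g_n\|_\infty\le2\|g_n*\chi_t\|_\infty\le C2^{nd/2}.$$

The distribution $\Delta[u]_+$ has total mass zero, and it is bounded below by $-\|\Delta u\|_\infty$ by Kato's inequality. It is therefore a measure of total variation at most $C$. For $n\ge1$,
$$|\langle g_n,[u]_+\rangle|\le C\|\Delta^{-1}g_n\|_\infty\le C4^{-n}2^{nd/2},$$
and likewise for $v$. Also $|\langle g_n,[u]_+-[v]_+\rangle|\le C2^{nd/2}\|u-v\|$ for all $n$. Summing $2^{nd/2}\min(4^{-n},\|u-v\|)$ over $n$ proves the lemma. ∎

For $l=1,\dots,5$, define
$$p=\tfrac2{\sqrt3}\cos2\pi x_1,\qquad q_l=1+\cos2\pi(x_2-l/5),\qquad\sigma_l=pq_l\in\mathbb S.$$
Let $q$ be a nonnegative combination of the $q_l$. Then $[\pm pq]_+=[\pm p]_+q$. Hence $\eta(\pm pq)=\lambda_K\|q\|$, where $\lambda_K\ge\int[p]_+>0$ depends neither on $q$ nor on the sign.

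No two of the $q_l$ are parallel. So there is $\gamma>0$, independent of $K$, such that for all dual feasible $g$, all $l\ne l'$, all $a,a'\in[1,2]$, and either common sign,
$$\big|a\langle g,[\pm\sigma_l]_+\rangle+a'\langle g,[\pm\sigma_{l'}]_+\rangle\big|\le\lambda_K\|aq_l+a'q_{l'}\|\le a\eta(\sigma_l)+a'\eta(\sigma_{l'})-\gamma .$$

Let $O_l$ be the set of nondegenerate units in a small open ball about $\sigma_l$. It is nonempty because $\sigma_l$ changes sign. Put $\underline\eta(\tau)=\min\{\eta(\tau),\eta(-\tau)\}$. The function $\eta$ is 1-Lipschitz. By Lemma 4, the radius of the balls can therefore be chosen independently of $K$ so that
$$\big|a\langle g,[\pm\tau]_+\rangle+a'\langle g,[\pm\tau']_+\rangle\big|<a\underline\eta(\tau)+a'\underline\eta(\tau')\qquad(\tau\in O_l,\ \tau'\in O_{l'}). \tag{4}$$

Take $g$ from Lemma 1. In case (a), (4) gives $P^*<a_1\underline\eta(\tau_1)+a_2\underline\eta(\tau_2)$. By Lemma 2, every network realizing $f$ costs at least the right-hand side.

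In case (b), suppose a network realizes $f$ at cost $P^*=\langle g,f\rangle$. Then $\langle g,[u_j]_+\rangle=\operatorname{sgn}(b_j)\eta(u_j)$ whenever $b_j\ne0$. By Lemma 2, for each $l$ there is such a term with $u_j\in O_l$ or $u_j\in-O_l$. Two of these five terms agree both in this orientation and in the sign of $b_j$. This contradicts (4) with $a=a'=1$. ∎

### C. Measures on the Zero Sets

From now on, the constants $c,C>0$ depend only on $d,K_0,\mathcal U,\delta$. The symbol $o(1)$ denotes a quantity that tends to zero as $K\to\infty$, at a rate depending only on the same data. Since $\Lambda\ge1$, choosing $C_\star$ large lets us assume that $K$ is large and that $K\ge\Lambda^{1+\delta}$. Set
$$\beta=\frac{\delta}{4(1+\delta)},\qquad L=K^\beta,\qquad\rho=\frac LK,\qquad r=\frac{L^2}K,\qquad\mu_0=\frac{L^3}K .$$
Then $\Lambda\le K/L^4$. In particular, $s\mu_0\le\sqrt2/L$, and distinct units are at least $2L\mu_0$ apart.

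Call $\tau_i$ *far* from $u\in\mathbb S$ if the component of $u$ orthogonal to $\tau_i$ has norm at least $\mu_0$. Define
$$\mathcal N(u)=\{x:\ |\nabla u(x)|\ge\mu_0,\ |u(x)|\le\rho|\nabla u(x)|\}.$$
By Taylor's formula,
$$|\nabla u(x)|\ge\mu_0\ \text{ and }\ \operatorname{dist}(x,Z(u))\le\rho/2\quad\Longrightarrow\quad x\in\mathcal N(u). \tag{5}$$

**Lemma 5.** *There are probability measures $\nu_i$ on $Z(\tau_i)$ such that*

*(a) $\nu_i\{|\sigma|\ge c\|\sigma\|\}\ge1/2$ for every $\sigma\in V$ orthogonal to $\tau_i$;*

*(b) $\sum_{i:\ \tau_i\text{ far from }u}\nu_i(\mathcal N(u))=o(1)$, uniformly in $u\in\mathbb S$.*

The unit $u$ in (b) may be degenerate. The proof uses the following result.

**Zahl's theorem** [7, Theorem 1.11]. *Let $m\ge1$ and let $I$ be a compact interval. Let $\mathcal G\subset C^\infty(I)$ be bounded in every $C^j$ norm, and suppose that for some $c>0$,*
$$\inf_{t\in I}\sum_{j=0}^m|\phi^{(j)}(t)-\tilde\phi^{(j)}(t)|\ge c\|\phi-\tilde\phi\|_{C^m}\qquad(\phi,\tilde\phi\in\mathcal G).$$
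*For each $\varepsilon>0$, the following holds for all sufficiently small $r$. If $F\subset\mathcal G$ has at most $\varrho/r$ elements in every $C^m$ ball of radius $\varrho\ge r$, then*
$$\int_{\mathbb R^2}\Big(\sum_{\phi\in F}\mathbf 1_{\phi^r}\Big)^{1+1/m}\le r^{1-\varepsilon}\,\#F,$$
*where $\phi^r$ is the $r$-neighborhood of the graph of $\phi$.*

*Proof of Lemma 5.*

**Step 1: charts.** Fix $\tau^0\in\mathcal U$ and a zero at which, after relabeling coordinates, $\partial_1\tau^0\ne0$. Write $(x_2,\dots,x_d)=\zeta+t\omega$ with $\zeta\perp\omega$. Choose a small box $\{x_1\in I_1,\ \zeta\in B,\ t\in I\}$ about this zero. Here $I_1,I$ are compact intervals and $B$ is a closed ball, which is a single point when $d=2$.

By the implicit function theorem, we can choose the box and a compact neighborhood $U\subset\mathbb S$ of $\tau^0$ as follows. The set $U$ has diameter at most $1$ in $V$ and consists of nondegenerate units. For $\tau\in U$, we have $|\partial_1\tau|\ge c$ on the box, and the zeros of $\tau$ there form a graph
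$$\Gamma_\tau(\zeta,t)=(\phi_\tau(\zeta,t),\ \zeta+t\omega),$$
analytic in $(\tau,\zeta,t)$. Finitely many such sets $U$ cover $\mathcal U$. We assign each teacher unit to one of them. It suffices to prove the lemma for the units assigned to a single $U$.

For $\sigma\in V$, let $\sigma_\perp$ be its component orthogonal to $\tau$, and let $v(t)=\sigma(\Gamma_\tau(\zeta,t))$. If $\|\sigma_\perp\|=1$, Lemma 3 and analyticity show that $v$ vanishes only to finite order at each point. By compactness there is $m\ge1$ such that, uniformly on $U\times B\times I$,
$$\sum_{j=0}^m|v^{(j)}(t)|\ge c\|\sigma_\perp\|,\qquad\|v\|_{C^{m+1}(I)}\le C\|\sigma_\perp\|. \tag{6}$$

**Step 2: a Remez inequality.** After shrinking $I$, the following holds whenever $\sigma_\perp\neq0$, for all intervals $J\subseteq I$ and all $\lambda>0$:
$$\big|\{t\in J:|v(t)|\le\lambda\sup_J|v|\}\big|\le C\lambda^{1/m}|J|,\qquad\sup_I|v|\ge c\|\sigma_\perp\|. \tag{7}$$

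We follow the argument for "good" functions in [13]. Rescale $J$ to $[0,1]$, call the resulting function $\tilde v$, and let $M=\sum_{j\le m}|\tilde v^{(j)}(0)|$. By (6), $M\ge c|J|^m\|\sigma_\perp\|$ and $|\tilde v^{(m+1)}|\le C|I|M$. So $\tilde v/M$ is within $C|I|$, in $C^{m+1}$, of a polynomial of degree at most $m$ whose norm is comparable to one.

If $|I|$ is small, it follows that $\sup|\tilde v|$ is comparable to $M$. It also follows that $[0,1]$ splits into boundedly many intervals, on each of which $|\tilde v^{(j)}|\ge cM$ for a single $j\le m$. For $j\ge1$, the classical sublevel estimate bounds the measure of $\{|\tilde v|\le\lambda M\}$ in such an interval by $C\lambda^{1/j}$. For $j=0$, this set is empty when $\lambda$ is small. This proves (7).

**Step 3: applying Zahl's theorem.** For $\tau,\tau'\in U$, the function $\tau'\circ\Gamma_\tau$ equals $\phi_\tau-\phi_{\tau'}$ times the average of $\partial_1\tau'$ over the segment joining the two graphs. This average is bounded away from zero and has bounded derivatives. By (6) and the Leibniz rule, for each $\zeta\in B$,
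$$c\|\tau-\tau'\|\le\inf_t\sum_{j\le m}|\partial_t^j(\phi_\tau-\phi_{\tau'})|\le\|\phi_\tau-\phi_{\tau'}\|_{C^m(I)}\le C\|\tau-\tau'\|.$$
Zahl's theorem thus applies to $\{\phi_\tau(\zeta,\cdot):\tau\in U\}$. Its ball condition holds for every finite $S\subset U$ of density at most $c_1/r$, where $c_1$ is a small constant. Every set of teacher units in $U$ qualifies, since $\Lambda r\le L^{-2}$.

Take $\varepsilon=\beta/(2m^2)$, and define
$$n_{S,\tau}(\zeta,t)=\#\{\tau'\in S:\ |\phi_{\tau'}(\zeta,t)-\phi_\tau(\zeta,t)|<r/2\}.$$
A point at vertical distance less than $r/2$ from the graph of $\phi_\tau$ lies in at least $n_{S,\tau}$ of the $r$-neighborhoods. Integrating over these strips and summing over $\tau$ gives, for small $r$,
$$\sum_{\tau\in S}\int_In_{S,\tau}(\zeta,t)^{1/m}\,dt\le r^{-\varepsilon}\,\#S. \tag{8}$$

The threshold for $r$ may depend on $\zeta$. Let $B_N$ be the set of $\zeta\in B$ for which (8) holds for all $r\le1/N$ and all $S\subset U$ of density at most $c_1/r$. The sets $B_N$ are closed by Fatou's lemma, and their union is $B$. Fix one of positive measure, using counting measure if $d=2$. This choice does not depend on the teacher. Let $\mathbb P$ be the uniform probability measure on $B_N\times I$.

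**Step 4: choice of the measures.** Let $S$ be the set of teacher units assigned to $U$. By (8), at least half of the $\tau\in S$ satisfy $\int n_{S,\tau}^{1/m}d\mathbb P\le Cr^{-\varepsilon}$. For these $\tau$, Markov's inequality gives a set $E_\tau$ with $\mathbb P(E_\tau)\ge0.99$ on which $n_{S,\tau}\le Cr^{-m\varepsilon}$. Remove these units from $S$ and repeat. After at most $1+\log_2s$ rounds, every unit has a set $E_\tau$.

Consider the slabs
$$T_\tau=\{\Gamma_\tau(\zeta,t)+he_1:\ (\zeta,t)\in E_\tau,\ |h|<r/4\}.$$
A point lies in at most $Cr^{-m\varepsilon}$ slabs from any one round. Therefore
$$\sum_\tau\mathbf 1_{T_\tau}\le\kappa:=CK^{m\varepsilon}\log K. \tag{9}$$

Let $G_\tau$ be the set of $(\zeta,t)$ such that every interval $J\subseteq I$ containing $t$ has at least half its length in the section $\{t':(\zeta,t')\in E_\tau\}$. The Hardy–Littlewood maximal inequality in $t$ gives $\mathbb P(G_\tau)\ge1/2$. Let $\nu_\tau$ be the image of $\mathbb P(\,\cdot\mid G_\tau)$ under $\Gamma_\tau$. It is at most twice the image of $\mathbb P$, so (7) gives (a).

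**Step 5: proof of (b).** By selecting the largest partial derivative of $u$ and its dyadic size, we cover $\mathcal N(u)$ by $O(\log K)$ sets
$$A=\{|\partial_ju|\ge\mu,\ |u|\le C\rho\mu\},\qquad c\mu_0\le\mu\le C.$$
Fix one of them. Fix also a unit $\tau$ far from $u$ and a point $\zeta\in B_N$, and put $v(t)=u(\Gamma_\tau(\zeta,t))$. By (7), $\sup_I|v|\ge cLr>r\mu$.

Consider the components $J$ of $\{t\in I:|v(t)|<r\mu\}$ that contain some $t$ with $(\zeta,t)\in G_\tau$ and $\Gamma_\tau(\zeta,t)\in A$. These disjoint intervals cover all such $t$, and $\sup_J|v|=r\mu$ on each. Each $J$ has three properties.

- By (7), the part of $J$ mapped into $A$ has length at most $CL^{-1/m}|J|$.
- By (7) applied to $\partial_ju\in V$, we have $|\partial_ju|\ge c_2\mu$ along at least three quarters of $J$, for a small constant $c_2$.
- At least half of $J$ lies in the section of $E_\tau$.

Let $A^*=\{|u|\le r\mu,\ |\partial_ju|\ge c_2\mu\}$. By the last two properties, at least a quarter of $J$ lies in the section of $E_\tau$ and is mapped into $A^*$. Summing over $J$ and integrating in $\zeta$ gives
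$$\nu_\tau(A)\le CL^{-1/m}\,\mathbb P\big(E_\tau\cap\Gamma_\tau^{-1}(A^*)\big). \tag{10}$$

Since $\mu\ge cLr$, Taylor's formula places the $r/4$-neighborhood of $A^*$ inside
$$A^{**}=\{|\nabla u|\ge r,\ |u|\le Cr|\nabla u|\}.$$
Cover $A^{**}$ by $O(\log K)$ sets of the form $\{|\partial_lu|\ge\mu',\ |u|\le Cr\mu'\}$. On each circle parallel to $e_l$, the function $u$ is constant or has at most $2K_0$ arcs of monotonicity. Each of these sets therefore has volume at most $Cr$, and $|A^{**}|\le Cr\log K$.

The part of $T_\tau$ lying over $E_\tau\cap\Gamma_\tau^{-1}(A^*)$ is contained in $A^{**}$. So (9) gives
$$cr\sum_\tau\mathbb P\big(E_\tau\cap\Gamma_\tau^{-1}(A^*)\big)\le\kappa|A^{**}|\le C\kappa r\log K.$$
Combining this with (10) and summing over the sets $A$ bounds the sum in (b) by
$$CL^{-1/m}\kappa\log^2K\le CK^{-\beta/(2m)}\log^3K=o(1).\qquad∎$$

### D. Proof of Theorem 3

**Step 1: test functionals.** Choose a nonzero real radial Schwartz function $\Psi$ on $\mathbb R^d$ with $\hat\Psi\le0$ supported in $\{1/2\le|\xi|\le1\}$. Define
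$$\psi(t)=\int_{\mathbb R^d}\Psi(y)\,|t+y_1|\,dy.$$
The moments of $\Psi$ vanish, so $\psi$ decays rapidly. Differentiating twice gives $\hat\psi(\xi)=-\hat\Psi(\xi e_1)/(2\pi^2\xi^2)\ge0$. Normalize so that $\psi(0)=1$. Then $\hat\psi$ is a smooth, even, compactly supported probability density, and
$$\psi'(0)=0,\qquad\psi''(0)<0,\qquad|\psi(t)|\le1-c\min(t^2,1). \tag{11}$$

Let $\mathbf p=(\alpha_i,q_i)_{i\le s}$, where $\alpha_i\in\mathbb R$ and $q_i\in\tau_i^\perp\subset V$, with norm $\|\mathbf p\|=\max_i(|\alpha_i|+\|q_i\|)$. For $x\in Z(\tau_i)$, let $n_i(x)=\nabla\tau_i(x)/|\nabla\tau_i(x)|$, and put
$$\Theta_{i,x}=\frac{\alpha_i\Psi-q_i(x)\,n_i(x)\cdot\nabla\Psi}{|\nabla\tau_i(x)|},\qquad \ell_{i,x}(h)=K\int_{\mathbb R^d}\Theta_{i,x}(y)\,h(x+y/K)\,dy,$$
$$\ell_{\mathbf p}=\sum_{i=1}^s\int\ell_{i,x}\,d\nu_i(x).$$
These functionals depend only on the coefficients $\hat h[k]$ with $K/2\le|k|\le K$. They are thus linear functions of $\mathcal F_\Omega h$, and they vanish on $V$. Define
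$$\Phi(u)=\ell_{\mathbf p}(|u|)=2\ell_{\mathbf p}([u]_+).$$

In Steps 2–4 we assume $\|\mathbf p\|\le2$. By compactness of $\mathcal U$, we have $c\le|\nabla\tau_i|\le C$ on $Z(\tau_i)$. The functions $\Theta_{i,x}$ therefore range over a bounded subset of the Schwartz space.

**Step 2: far units.** Let $u\in\mathbb S$. Subtracting the constant $|u(x)|$ gives
$$|\ell_{i,x}(|u|)|\le C\big(|\nabla u(x)|+1/K\big).$$
If $u$ has no zero within $\rho/2$ of $x$, we instead subtract $\pm u$. The integrand then vanishes for $|y|\le L/2$, so $|\ell_{i,x}(|u|)|\le C_NKL^{-N}$ for every $N$. By (5), each $x\notin\mathcal N(u)$ falls in this second case or has $|\nabla u(x)|<\mu_0$. Taking $N$ large and using Lemma 5(b),
$$\sum_{\tau_i\text{ far from }u}\int|\ell_{i,x}(|u|)|\,d\nu_i(x)\le o(1)+Cs\mu_0+C_NsKL^{-N}=o(1). \tag{12}$$

**Step 3: near a teacher unit.** For $\sigma\in\tau_i^\perp$, define
$$\Phi_i(\sigma)=\Phi(\tau_i+\sigma/K),\qquad Q_i(\sigma)=\int\Big[\alpha_i\,\psi\Big(\frac{\sigma}{|\nabla\tau_i|}\Big)+q_i\,\psi'\Big(\frac{\sigma}{|\nabla\tau_i|}\Big)\Big]d\nu_i .$$
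For $x\in Z(\tau_i)$,
$$K(\tau_i+\sigma/K)(x+y/K)=\nabla\tau_i(x)\cdot y+\sigma(x)+O\big((|y|^2+\|\sigma\||y|)/K\big).$$
Radial symmetry of $\Psi$ and one integration by parts show that the $i$th term of $\ell_{\mathbf p}$ contributes $Q_i(\sigma)+O((1+\|\sigma\|)/K)$ to $\Phi_i(\sigma)$. If $\|\sigma\|\le2L^3$, all other units are far from the normalization of $\tau_i+\sigma/K$, because units are $2L\mu_0$ apart. By (12),
$$\sup_{\|\sigma\|\le2L^3}|\Phi_i(\sigma)-Q_i(\sigma)|=o(1). \tag{13}$$

**Step 4: derivatives.** We claim that the third derivatives of $\Phi_i$ are bounded by $C$ on $\{\|\sigma\|\le1\}$. For such $\sigma$, the zero set of $u=\tau_i+\sigma/K$ is a smooth hypersurface on which $|\nabla u|\ge c$, and its area in any ball of radius $t$ is at most $Ct^{d-1}$. For smooth $g$ and $w\in V$, the coarea formula gives
$$\frac{d^3}{dt^3}\Big|_{t=0}\langle g,|u+tw|\rangle=-2\int_{Z(u)}\operatorname{div}\Big(\frac{g\,w^3\,\nabla u}{|\nabla u|^2}\Big)\frac{dS}{|\nabla u|}.$$

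The functional $\ell_{j,x}$ is integration against the periodization $g$ of $K^{d+1}\Theta_{j,x}(K(\cdot-x))$, and
$$|g|+|\nabla g|\le C_NK^{d+2}\big(1+K\operatorname{dist}(\cdot,x)\big)^{-N}.$$
Integration over $Z(u)$ contributes a factor $K^{1-d}$, and the scaling of $\sigma$ contributes $K^{-3}$. Thus, for every $N$,
$$\|D^3\Phi_i(\sigma)\|\le C_N\sum_j\int\big(1+K\operatorname{dist}(x,Z(u))\big)^{-N}d\nu_j(x).$$

The term $j=i$ of the sum is at most $1$. For $j\ne i$, points within $\rho/2$ of $Z(u)$ lie in $\mathcal N(u/\|u\|)$ by (5), and they contribute $o(1)$ in total by Lemma 5(b). The remaining points contribute at most $s(L/2)^{-N}$, which is $o(1)$ for large $N$. This proves the claim.

The third derivatives of $Q_i$ are bounded as well. On the unit ball, apply the interpolation inequality
$$\|E\|_{C^2}\le C\big(\|E\|_\infty+\|E\|_\infty^{1/3}\|D^3E\|_\infty^{2/3}\big)$$
to $E=\Phi_i-Q_i$. Together with (13), it gives
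$$\|\Phi_i-Q_i\|_{C^2(\|\sigma\|\le1)}=o(1). \tag{14}$$

**Step 5: the certificate.** Consider the linear map $\mathcal T\mathbf p=(\Phi_i(0),\nabla\Phi_i(0))_{i\le s}$. By (14), it differs by $o(1)$ in operator norm from the block diagonal map
$$\mathbf p\mapsto(Q_i(0),\nabla Q_i(0))_i=(\alpha_i,-H_iq_i)_i,\qquad\langle H_iq,\sigma\rangle=|\psi''(0)|\int\frac{q\,\sigma}{|\nabla\tau_i|}\,d\nu_i .$$
By Lemma 5(a), $\langle H_iq,q\rangle\ge c\|q\|^2$ on $\tau_i^\perp$. Hence $\mathcal T$ is invertible, with $\|\mathcal T^{-1}\|\le C$.

Choose $\mathbf p$ so that $\Phi_i(0)=\operatorname{sgn}a_i$ and $\nabla\Phi_i(0)=0$ for all $i$. Then $\alpha_i=\operatorname{sgn}a_i+o(1)$ and $\|q_i\|=o(1)$. So $\operatorname{sgn}(a_i)\Phi_i$ is within $o(1)$ of
$$Q_i^0(\sigma)=\int\psi\big(\sigma/|\nabla\tau_i|\big)\,d\nu_i,$$
in the senses of both (13) and (14).

By (11) and Lemma 5(a), $|Q_i^0(\sigma)|\le1-c\min(\|\sigma\|^2,1)$. Moreover, on a ball of fixed small radius about $0$, we have $Q_i^0\ge1/2$, and the eigenvalues of its Hessian are at most $-c$. On this ball, $\operatorname{sgn}(a_i)\Phi_i$ is therefore positive and concave, with maximum $1$ at the origin. Outside the ball, $|\Phi_i|\le1-c+o(1)$. Hence $|\Phi_i(\sigma)|\le1$ for all $\|\sigma\|\le2L^3$.

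Let $u\in\mathbb S$. If every unit is far from $u$, then $|\Phi(u)|=o(1)$ by (12). Otherwise $u=\langle u,\tau_i\rangle(\tau_i+\sigma/K)$ for some $i$ and some $\sigma\in\tau_i^\perp$ with $\|\sigma\|\le2L^3$. In that case
$$|\Phi(u)|\le|\langle u,\tau_i\rangle|=1-\tfrac12\operatorname{dist}(u,\tau_i)^2.$$
Writing $D(u)=\min_i\operatorname{dist}(u,\tau_i)\le\sqrt2$, we have proved
$$\Phi(\tau_i)=\operatorname{sgn}a_i,\qquad|\Phi(u)|\le1-\tfrac14D(u)^2\quad(u\in\mathbb S). \tag{15}$$

**Step 6: recovery and stability.** In this step, constants may depend on $f$ and $\Omega$. By (15), $2\ell_{\mathbf p}(f)=\sum_i|a_i|$, and every network with $u_j\in\mathbb S$ satisfies
$$2\ell_{\mathbf p}(f_\theta)\le\sum_j|b_j|-\tfrac14\sum_j|b_j|D(u_j)^2 .$$
Every feasible network thus costs at least $\sum_i|a_i|$, so the teacher is a minimizer. Now let $\theta$ have cost at most $\sum_i|a_i|$, and put $e=\|\mathcal F_\Omega(f_\theta-f)\|_2$. Then
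$$\sum_j|b_j|D(u_j)^2\le8\,\ell_{\mathbf p}(f-f_\theta)\le Ce. \tag{16}$$

Let $X=V+\sum_i\operatorname{sgn}(\tau_i)V$, a finite-dimensional space that contains $f$. Given $u\in\mathbb S$, write $\pm u=\tau_i+w$ with $\|w\|=D(u)$. The function $|u|-\operatorname{sgn}(\tau_i)(\tau_i+w)$ is bounded by $2|w|$ and is supported in $\{|\tau_i|\le|w|\}$. This set has volume at most $C\|w\|$, because $\nabla\tau_i\neq0$ on $Z(\tau_i)$. So $[u]_+=(u+|u|)/2$ is within $CD(u)^2$ of $X$ in $L^1$. By (16), there is $h\in X$ with $\|f_\theta-f-h\|_{L^1}\le Ce$.

The map $\mathcal F_\Omega$ is injective on $X$. Indeed, write an element of $X$ as
$$v+\sum_i\operatorname{sgn}(\tau_i)(\gamma_i\tau_i+\sigma_i/K),\qquad v\in V,\quad\gamma_i\in\mathbb R,\quad\sigma_i\in\tau_i^\perp .$$
If its samples vanish, applying $\ell_{\mathbf p}$ for an arbitrary $\mathbf p$ gives
$$\sum_i\big(\gamma_i\Phi_i(0)+\langle\nabla\Phi_i(0),\sigma_i\rangle\big)=0.$$
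Since $\mathcal T$ is onto, all $\gamma_i$ and $\sigma_i$ vanish. Then $v=0$, because $\Omega\supseteq\Omega_0$.

Consequently $\|h\|_{L^1}\le C\|\mathcal F_\Omega h\|_2\le Ce$, which proves (3). Taking $e=0$ gives uniqueness. The same argument, with integrals in place of the sums over $j$, covers the infinite-width problem. ∎
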